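\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dem}{\mathit{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\RAT}{\mathrm{RAT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\NP}{\textsf{NP}}
\DeclareMathOperator{\own}{own}

\title{Between Rivalry and Non-Rivalry:\\ Revenue-Optimal Pricing in Data Markets with License Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
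\maketitle

\begin{abstract}
A seller posts linear prices for datasets, and budget-constrained buyers with linear values purchase optimal bundles. Revenue can be maximized in polynomial time if the goods are rivalrous, and approximated within $e/(e-1)$ if they are non-rivalrous. We ask what happens in between, when each dataset may be licensed only a limited number of times. The intermediate market is harder than both extremes: for some constant $\delta>0$, its optimal revenue is \NP-hard to approximate within $e/(e-1)+\delta$, even if all datasets have the same cap. On the positive side, we give a randomized polynomial-time $2$-approximation for arbitrary caps, with buyers' ties resolved by the seller. The guarantee holds even against a seller who may ration buyers, and for that benchmark the factor $2$ is tight. It also holds if the seller must choose one of several editions of each dataset. In the model with editions, we prove that approximating within $2-\eps$ is \NP-hard for every $\eps>0$.
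\end{abstract}

\section{Introduction}

A dataset costs nothing to copy, but its seller need not be free to sell it to everyone. A contract with the provider may limit the number of sublicenses, or the people described in the data may have agreed to only a limited number of disclosures. Such a dataset is partly rivalrous. Many buyers can hold the same record, and nobody gains from holding it twice, yet the buyers compete for a finite number of copies.

Chaudhury, Garg, Sharma and Song~\cite{CGSS} drew a sharp contrast between the two extremes. For rivalrous goods and budget-constrained buyers with linear values, a competitive equilibrium maximizes revenue~\cite{FGL} and can be computed in polynomial time~\cite{Cole}. For non-rivalrous data, they proved that revenue maximization is \textsf{APX}-hard and gave an $e/(e-1)$-approximation. A cap on the number of licenses interpolates between these markets, which suggests a question.
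\begin{quote}
\emph{Does the difficulty of pricing also interpolate? Is a partly rivalrous market at most as hard to price as a non-rivalrous one, and does it admit any constant approximation?}
\end{quote}
We show that it is strictly harder, and that it admits a $2$-approximation.

\paragraph{Buyers and their demand.}
We use the buyers of~\cite{CGSS}. There are $n$ buyers and $m$ datasets. Buyer $i$ has a budget $b_i>0$ and a value $\tau_{i,j}\ge0$ for the whole of dataset $j$. A fraction $x_{i,j}\in[0,1]$ of the dataset is worth $\tau_{i,j}x_{i,j}$ to her and costs $p_jx_{i,j}$. At prices $\p\in\mathbb{R}^m_{\ge0}$, her set of optimal bundles is
\[
\Dem_i(\p)=\arg\max\Big\{\sum_j(\tau_{i,j}-p_j)x_{i,j}\ :\ \x_i\in[0,1]^m,\ \p\cdot\x_i\le b_i\Big\}.
\]

\paragraph{License caps and the revenue maximization problem.}
Dataset $j$ has a \emph{cap} $c_j>0$. A pair $(\p,\x)$ is a \emph{feasible outcome} if
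\[
\x_i\in\Dem_i(\p)\ \text{ for all } i,\qquad\text{and}\qquad \sum_i x_{i,j}\le c_j\ \text{ for all } j.
\]
Its revenue is $\sum_i\p\cdot\x_i$, and $\REV$ denotes the supremum over feasible outcomes. As in~\cite{CGSS,FGL}, the seller chooses among a buyer's optimal bundles but cannot refuse to serve her. All numbers are rational, and the buyers are listed explicitly.

If every $c_j\ge n$, the caps are vacuous and we obtain the problem of~\cite{CGSS}. If every $c_j<1$, the bounds $x_{i,j}\le1$ are slack in every feasible outcome, and we obtain the rivalrous market of~\cite{FGL}.

\paragraph{Rationing and editions.}
We also consider two additional powers that a seller might have. In a \emph{rationed outcome}, the caps must hold, but $\x_i\in[0,1]^m$ may be any bundle with $\p\cdot\x_i\le b_i$ and with $x_{i,j}=0$ whenever $\tau_{i,j}<p_j$. We write $\RAT$ for the best revenue of a rationed outcome, so $\RAT\ge\REV$.

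In a market \emph{with editions}, each dataset comes with a list of possible releases, such as different ways of de-identifying it, of which only one may be published. Each edition has its own values and its own cap. The seller picks one edition per dataset and then an outcome, and $\REV$ and $\RAT$ include this choice. Unless editions are mentioned, each dataset has just one.

\section{Overview of Our Results}

We state the results here and explain the ideas behind them. The proofs are in Sections~\ref{sec:algo} and~\ref{sec:hard}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Market & Approximation ratio & Hardness\\ \hline
All caps below $1$ & $1$ \cite{FGL,Cole} & \\
All caps at least $n$ & $e/(e-1)$ \cite{CGSS} & \textsf{APX}-hard \cite{CGSS}\\
Arbitrary caps & $2$ (Theorem~\ref{thm:algo}) & $e/(e-1)+\delta$ (Theorem~\ref{thm:middle})\\
Arbitrary caps, with editions & $2$ (Theorem~\ref{thm:algo}) & $2-\eps$ (Theorem~\ref{thm:tight})
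\end{tabular}
\caption{Revenue maximization without rationing. The approximation algorithms are randomized.}
\end{table}

\subsection{Difference from the Two Extremes}

With linear rivalrous goods, raising one price never lowers the demand for another good. This fails when a buyer wants at most one copy of each dataset. A buyer with budget $2$ and values $(10,2)$ takes both datasets at prices $(1,1)$, but drops the second at prices $(2,1)$. Moreover, for Fisher markets with such satiation points, finding an equilibrium is \textsf{PPAD}-hard~\cite{BGHM}.

The algorithm of~\cite{CGSS} relies on a different feature: without caps, every price vector is feasible. With caps, one buyer can \emph{block} another, by using up a license that the seller would prefer to sell elsewhere.

\begin{example}\label{ex:block}
There are two datasets and two buyers, and all budgets and caps are $1$. Buyer~1 has values $(H,1)$, where $H>1$, and buyer~2 has values $(1,0)$. At prices $(1,1)$, a seller who can ration gives the second dataset to buyer~1 and the first to buyer~2. Hence $\RAT=2$.

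Now take a feasible outcome in which buyer~2 pays something. Then $p_1\le1$ and $x_{1,1}<1$. So buyer~1 spends her whole budget, and only on datasets whose bang-per-buck $\tau_{1,j}/p_j$ is at least $H$. She pays at most $1/H$ for the second dataset, and therefore takes at least $1-1/H$ of the first. Hence $\REV\le1+1/H$.
\end{example}

\subsection{Approximation Algorithm}

\begin{theorem}\label{thm:algo}
For arbitrary caps, with or without editions, a randomized polynomial-time algorithm computes a feasible outcome whose expected revenue is at least $\RAT/2\ge\REV/2$.
\end{theorem}

Feasibility is exact and holds with probability one. Together with Example~\ref{ex:block}, the theorem shows that the supremum of $\RAT/\REV$ is exactly $2$. It extends to separable piecewise-linear concave values (Section~\ref{sec:ext}).

The algorithm samples a \emph{reserve price} $q_j$ for each dataset from a linear program, and then raises prices until the caps hold. To do this without computing an equilibrium of the real market, we use a \emph{shadow market}. There, buyers rank datasets by the posted prices, but their budgets are charged only the reserve prices. Equilibria of the shadow market are given by a minimum-cost flow. Real buyers who face the resulting prices buy no more than their shadows, and they pay no less.

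Two losses occur. Sampling can lose a factor $e/(e-1)$, because several datasets may compete for one budget. Blocking can lose a factor $2$. Multiplying them would give about $3.16$. We show instead that a dataset loses planned revenue only on account of buyers who are already spending their money elsewhere. Both losses can then be charged to the revenue collected, once.

\subsection{Computational Inapproximability}

If the caps are at least $n$, or if rationing is allowed, the sampling step alone gives an $e/(e-1)$-approximation (Proposition~\ref{prop:easy}). When the caps bind and rationing is forbidden, that ratio cannot be reached.

\begin{theorem}\label{thm:middle}
There is a constant $\delta>0$ such that it is \NP-hard to approximate $\REV$ within $e/(e-1)+\delta$. This holds without editions, and with one integer cap, given in the input, common to all datasets.
\end{theorem}

\begin{theorem}\label{thm:tight}
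In markets with editions, it is \NP-hard to approximate $\REV$ within $2-\eps$, for every $\eps>0$. This holds when all budgets and caps equal $1$ and the number of editions per dataset is bounded by a function of $\eps$.
\end{theorem}

Thus, unless $\NP=\textsf{RP}$, the capped market is strictly harder than both extremes, and $2$ is the optimal ratio with editions. Without editions we do not determine the optimal ratio. It lies between $e/(e-1)+\delta$ and $2$, and our $\delta$ is very small.

Both reductions build on Example~\ref{ex:block}. Each group of \emph{regular} buyers can be served through any of $K$ alternatives, and each alternative attracts a set of \emph{blockers}. For a satisfiable formula, alternatives can be chosen whose blocker sets nearly coincide, and the few blockers involved soon run out of money. For an unsatisfiable formula the sets are nearly disjoint, and the blockers take almost all the licenses. In Theorem~\ref{thm:tight} the alternatives are editions. In Theorem~\ref{thm:middle} they are separate datasets, and the seller is deterred from offering too many of them cheaply because each could be sold at a high price elsewhere.

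\section{Further Related Work}

\paragraph{Data pricing.}
Subsequent work on the model of~\cite{CGSS} studies competing sellers~\cite{Olig,RARE} and non-linear prices~\cite{Nonlin}. The paper~\cite{RARE} treats both a rivalrous and a non-rivalrous setting. The linear program of~\cite{Nonlin} resembles ours, but it has no caps and describes a non-linear price schedule. We know of no earlier work on revenue maximization in this model with intermediate caps.

\paragraph{Envy-free pricing.}
Feasible outcomes are envy-free item pricings with limited supply. Guruswami et al.~\cite{Guru} used equilibria with reserve prices to obtain a logarithmic approximation for unit-demand buyers. With budgets, Br\^anzei et al.~\cite{Branzei} give an FPTAS for units of a single good. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ} give a $4$-approximation for pairwise envy-free outcomes in matching markets where budgets are below valuations.

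The closest precedent for Theorem~\ref{thm:algo} is due to Babaioff et al.~\cite{Babaioff}. For additive buyers and rivalrous goods, they show that an equilibrium with given reserves earns half the revenue of sequential posted pricing at those reserves, and that this is tight. Our setting adds two difficulties: the buyers have satiation points, and choosing the reserves is itself hard. Without envy-freeness, ratio $e/(e-1)$ is known for the max-buying pricing problem~\cite{AFMZ,FS}, and our linear program and its independent rounding follow that line of work.

\paragraph{Techniques.}
Logarithmic weights on money flows appear in Shmyrev's program for Fisher markets~\cite{Shmyrev}. Lemma~\ref{lem:delete} is an exchange argument in the tradition of~\cite{GP}, and the charging step after it resembles Vetta's analysis of valid utility games~\cite{Vetta}. Lemma~\ref{lem:block} combines a multi-prover construction in the style of Feige~\cite{Feige} with Khot's smoothing of label cover~\cite{Khot}. Lemma~\ref{lem:module} adapts the cyclic-shift reduction of Kapralov, Post and Vondr\'ak~\cite{KPV}, using the geometric price scales that are common in pricing lower bounds~\cite{BK}.

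\section{Approximation Algorithm}\label{sec:algo}

We start with the optimality conditions of a buyer.

\begin{lemma}\label{lem:demand}
A bundle $\x_i\in[0,1]^m$ with $\p\cdot\x_i\le b_i$ lies in $\Dem_i(\p)$ if and only if there is a \emph{threshold} $\alpha\ge1$ such that
\[
\tau_{i,j}>\alpha p_j\Rightarrow x_{i,j}=1,\qquad
\tau_{i,j}<\alpha p_j\Rightarrow x_{i,j}=0,\qquad
\alpha>1\Rightarrow\p\cdot\x_i=b_i.
\]
In particular, suppose $\x_i\in\Dem_i(\p)$, $x_{i,j}<1$ and $\tau_{i,j}\ge Hp_j>0$ for some $H>1$. Then buyer $i$ spends her whole budget, and only on datasets $k$ with $\tau_{i,k}\ge Hp_k$.
\end{lemma}
\begin{proof}
These are the complementary slackness conditions of the buyer's linear program, with multiplier $\alpha-1$ on the budget. In the special case, $x_{i,j}<1$ forces $\alpha\ge H$.
\end{proof}

\subsection{The Shadow Market}

Fix an edition and a rational reserve $q_j>0$ for each dataset. Call $(i,j)$ an \emph{edge} if $\tau_{i,j}\ge q_j$. A \emph{flow} assigns $f_{i,j}\in[0,q_j]$ to each edge and $0$ to every other pair, subject to
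\[
s_i:=\sum_j f_{i,j}\le b_i\quad\text{for all }i,\qquad\qquad
\rho_j:=\sum_i f_{i,j}\le c_jq_j\quad\text{for all }j.
\]
Its \emph{weight} is the sum of $f_{i,j}\ln(\tau_{i,j}/q_j)$ over the edges. Order all vectors indexed by edges first by weight, and then lexicographically, using one fixed order of the pairs $(i,j)$. The \emph{shadow flow} is the largest flow in this order. From now on $f$, $s_i$ and $\rho_j$ refer to the shadow flow, and
\[
F(\q):=\sum_i s_i=\sum_j\rho_j .
\]
Edge weights are non-negative, so increasing a single coordinate gives a larger vector. Hence
\begin{equation}\label{eq:maximal}
\text{every edge $(i,j)$ has }\quad f_{i,j}=q_j\quad\text{or}\quad s_i=b_i\quad\text{or}\quad\rho_j=c_jq_j .
\end{equation}

\begin{lemma}\label{lem:real}
Given $\q$, a feasible outcome with revenue at least $F(\q)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Take any optimal dual solution of the linear program that maximizes weight. Write the multiplier of buyer $i$'s constraint as $\ln\alpha_i$ and that of dataset $j$'s constraint as $\ln(p_j/q_j)$. Then $\alpha_i\ge1$ and $p_j\ge q_j$. Put $z_{i,j}=f_{i,j}/q_j$. Complementary slackness gives
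\[
\tau_{i,j}>\alpha_ip_j\Rightarrow z_{i,j}=1,\qquad
\tau_{i,j}<\alpha_ip_j\Rightarrow z_{i,j}=0,\qquad
\alpha_i>1\Rightarrow\q\cdot\z_i=b_i .
\]
The first two implications also hold for non-edges, where $\tau_{i,j}<q_j\le\alpha_ip_j$ and $z_{i,j}=0$.

We find $\x_i\in\Dem_i(\p)$ with $\x_i\le\z_i$ and $\p\cdot\x_i\ge s_i$. If $\p\cdot\z_i\le b_i$, take $\x_i=\z_i$. Then $\p\cdot\x_i\ge\q\cdot\z_i=s_i$, and $\alpha_i$ is a threshold in the sense of Lemma~\ref{lem:demand}.

Otherwise, lower the positive coordinates of $\z_i$ to zero one after another, in non-decreasing order of $\tau_{i,j}/p_j$, and stop at the moment the cost equals $b_i$. Call the result $\x_i$. Let $\alpha$ be the ratio $\tau_{i,j}/p_j$ of the last coordinate touched. That coordinate was positive, so $\alpha\ge\alpha_i$. All coordinates with a larger ratio were $1$ and are untouched, and all with a smaller ratio are now $0$. So $\alpha$ is a threshold for $\x_i$, and $\p\cdot\x_i=b_i\ge s_i$.

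Since $\sum_ix_{i,j}\le\rho_j/q_j\le c_j$, the outcome $(\p,\x)$ is feasible, and its revenue is at least $F(\q)$.

It remains to compute such an outcome. Maximizing weight is a minimum-cost circulation problem with rational capacities. Capacity scaling~\cite{EK}, run with Bellman--Ford shortest paths, takes a number of steps polynomial in the size of the graph and the bit length of the capacities. It uses the costs only to compare signed sums of polynomially many of them. We make these comparisons exactly by multiplying the ratios $\tau_{i,j}/q_j$ and their inverses. Optimal multipliers come from shortest-path distances in the final residual graph, so we obtain a rational $\p$ of polynomial length. Given $\p$, each $\Dem_i(\p)$ is an explicit polytope, and a linear program finds the feasible allocation of largest revenue. The lexicographic rule is needed only in the analysis.
\end{proof}

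Let $s_i^{-j}$ be the spending of buyer $i$ in the shadow flow of the market from which dataset $j$ has been deleted. The next lemma says that dataset $j$ earns at least what it could earn from the budgets left over in that market, although it may be sold to entirely different buyers.

\begin{lemma}\label{lem:delete}
For every dataset $j$, we have $s_i\ge s_i^{-j}$ for all $i$, and
\[
\rho_j\ \ge\ \min\Big(c_jq_j,\ \sum_{i:\,\tau_{i,j}\ge q_j}\min\big(q_j,\ b_i-s_i^{-j}\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $f^0$ be the shadow flow without $j$, with totals $s_i^0=s_i^{-j}$ and $\rho_k^0$. We claim that
\begin{equation}\label{eq:compare}
s_i\ge\min(b_i,\ s_i^0+f_{i,j})\ \text{ for all }i,\qquad\qquad
\rho_k\le\rho_k^0\ \text{ for all }k\ne j.
\end{equation}
For $k\neq j$ put $d_{i,k}=f_{i,k}-f^0_{i,k}$. Draw an arc $i\to k$ if $d_{i,k}>0$ and an arc $k\to i$ if $d_{i,k}<0$, in both cases carrying $|d_{i,k}|$. The net outflow is $s_i-f_{i,j}-s_i^0$ at buyer $i$ and $\rho_k^0-\rho_k$ at dataset $k$.

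Suppose that~\eqref{eq:compare} fails at some node. This node has negative net outflow, so a simple directed path leads to it from a node with positive net outflow. Let $\chi$ equal the sign of $d$ on the edges of the path, and $0$ elsewhere. We check that for small $\eta>0$, both $f^0+\eta\chi$ and $f-\eta\chi$ are flows in their respective markets. On each edge of the path the two values move towards each other, so the edge bounds hold. The totals at inner nodes do not change. At each endpoint, the total increases in exactly one of the two flows, and that flow has slack there:
\begin{itemize}
\item If the path starts at buyer $i$, then $s_i^0$ increases, and $s_i^0<s_i\le b_i$.
\item If it starts at dataset $k$, then $\rho_k$ increases, and $\rho_k<\rho_k^0\le c_kq_k$.
\item If it ends at buyer $i$, then $s_i$ increases, and $s_i<b_i$ because~\eqref{eq:compare} fails at $i$.
\item If it ends at dataset $k$, then $\rho_k^0$ increases, and $\rho_k^0<\rho_k\le c_kq_k$.
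\end{itemize}
Our order on vectors is total and invariant under translation and positive scaling, and $\chi\ne0$. So either $f^0+\eta\chi$ is larger than $f^0$, or $f-\eta\chi$ is larger than $f$. This contradiction proves~\eqref{eq:compare}.

The first part of~\eqref{eq:compare} gives $s_i\ge s_i^0$, and the second gives
\[
\rho_j=\sum_is_i-\sum_{k\ne j}\rho_k\ \ge\ \sum_i(s_i-s_i^0).
\]
If $\rho_j=c_jq_j$, we are done. Otherwise, by~\eqref{eq:maximal}, each edge $(i,j)$ has $f_{i,j}=q_j$ or $s_i=b_i$. In both cases $s_i-s_i^0\ge\min(q_j,b_i-s_i^0)$, using~\eqref{eq:compare} in the first.
\end{proof}

\subsection{Choosing the Reserves}

We may assume that every edition has positive value for some buyer. An \emph{option} $o$ for dataset $j$ consists of an edition and a price $q_o$ equal to some buyer's positive value for that edition. Let $O_j$ be the set of these options, and write $\tau_{i,o}$ and $c_o$ for the values and the cap of the edition in $o$. Let $\LP$ be the optimum of the following program, in non-negative variables $\lambda_o$ and $y_{i,o}$:
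\begin{align*}
\max\ \sum_{i,o}y_{i,o}\quad\text{subject to}\qquad
&\textstyle\sum_{o\in O_j}\lambda_o=1 &&\text{for all }j,\\
&y_{i,o}\le\lambda_o\min(q_o,b_i)\,\one(\tau_{i,o}\ge q_o) &&\text{for all }i,o,\\
&\textstyle\sum_iy_{i,o}\le\lambda_oc_oq_o &&\text{for all }o,\\
&\textstyle\sum_oy_{i,o}\le b_i &&\text{for all }i.
\end{align*}

\begin{lemma}\label{lem:lp}
$\LP\ge\RAT$.
\end{lemma}
\begin{proof}
Take a rationed outcome $(\p,\x)$. If dataset $j$ earns nothing, put $\lambda_o=1$ on any of its options. Otherwise let $o$ consist of the published edition and the smallest buyer value for it that is at least $p_j$. Put $\lambda_o=1$ and $y_{i,o}=p_jx_{i,j}$. Set all other variables to zero. The constraints hold, and the objective equals the revenue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Solve the linear program. Independently for each $j$, draw $o_j\in O_j$ according to the probabilities $\lambda_o$. Publish the edition of $o_j$, set $q_j=q_{o_j}$, and apply Lemma~\ref{lem:real}. By Lemma~\ref{lem:lp}, it suffices to show that $\E[F(\q)]\ge\LP/2$.

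Let $g_{i,j}=y_{i,o_j}/\lambda_{o_j}$ be the payment that the program plans for buyer $i$ and dataset $j$. The constraints give
\[
g_{i,j}\le\min(q_j,b_i)\,\one(\tau_{i,j}\ge q_j),\qquad
\sum_ig_{i,j}\le c_jq_j,\qquad
Y_i:=\sum_j\E[g_{i,j}]\le b_i,
\]
and $\sum_iY_i=\LP$. In particular, $g_{i,j}(1-s_i^{-j}/b_i)\le\min(q_j,b_i-s_i^{-j})$. So Lemma~\ref{lem:delete} implies
\[
\rho_j\ \ge\ \sum_ig_{i,j}\big(1-s_i^{-j}/b_i\big).
\]
The variable $g_{i,j}$ depends only on $o_j$, while $s_i^{-j}$ depends only on the other options. Using independence and then $s_i^{-j}\le s_i$, we get
\[
\E[\rho_j]\ \ge\ \sum_i\E[g_{i,j}]\big(1-\E[s_i]/b_i\big).
\]
Summing over $j$ and using $Y_i\le b_i$,
\[
\E[F(\q)]\ \ge\ \sum_iY_i-\sum_i\frac{Y_i}{b_i}\,\E[s_i]\ \ge\ \LP-\E[F(\q)].\qedhere
\]
\end{proof}

\subsection{Easier Cases and Concave Values}\label{sec:ext}

The next observation shows that the hardness beyond $e/(e-1)$ in Theorems~\ref{thm:middle} and~\ref{thm:tight} needs both the caps and the ban on rationing.

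\begin{proposition}\label{prop:easy}
With or without editions, a rationed outcome of expected revenue at least $(1-1/e)\RAT$ can be computed in polynomial time. If all caps are at least $n$, the outcome can be made feasible.
\end{proposition}
\begin{proof}
Post the sampled prices $\q$. Give buyer $i$ the amounts $g_{i,j}/q_j$, scaled down if she cannot afford them. She pays $\min(b_i,\sum_jg_{i,j})$. If all caps are at least $n$, we can instead give her an optimal bundle of cost $\min(b_i,\sum_jq_j\one(\tau_{i,j}\ge q_j))$, which is no smaller. The variables $g_{i,j}/b_i$, for $j\in[m]$, are independent and lie in $[0,1]$. Therefore
\[
\E\Big[\min\Big(1,\sum_j\frac{g_{i,j}}{b_i}\Big)\Big]\ge1-\prod_j\Big(1-\frac{\E[g_{i,j}]}{b_i}\Big)\ge1-e^{-Y_i/b_i}\ge\Big(1-\frac1e\Big)\frac{Y_i}{b_i}.\qedhere
\]
\end{proof}

\paragraph{Concave values.}
Theorem~\ref{thm:algo} remains true if each buyer's value is a sum over datasets of explicitly given, non-decreasing, piecewise-linear concave functions on bounded intervals. Let $L_{i,j}(p)$ be the total length of the pieces of buyer $i$'s function for dataset $j$ whose slope is at least $p$. A rationed outcome must now satisfy $x_{i,j}\le L_{i,j}(p_j)$.

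Treat each piece as a separate coordinate of the bundle, bounded by its length. In the shadow market, a piece of slope $\tau\ge q_j$ and length $\ell$ becomes an edge of capacity $q_j\ell$ and weight $\ln(\tau/q_j)$ per unit. Lemmas~\ref{lem:demand} and~\ref{lem:real} hold coordinate by coordinate. The path argument of Lemma~\ref{lem:delete} allows parallel edges, with $f_{i,j}$ in~\eqref{eq:compare} denoting their total, and the inner term becomes $\min(q_jL_{i,j}(q_j),b_i-s_i^{-j})$. Finally, let the option prices be the positive slopes, and bound $y_{i,o}$ by $\lambda_o\min(q_oL_{i,o}(q_o),b_i)$. The rest of the proof is unchanged.

\section{Inapproximability Results}\label{sec:hard}

All reductions start from a 3SAT formula. We call the case YES if it is satisfiable and NO otherwise. We use two known results.

\begin{fact}[Label cover; \cite{ALMSS,Raz}, with regularity as in~\cite{Feige}]\label{fact:lc}
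For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction that outputs a simple biregular bipartite graph on $U\cup V$, with a map $\pi_{u,v}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies the edge $(u,v)$ if $\pi_{u,v}(\sigma(u))=\sigma(v)$. In the YES case some labeling satisfies all edges. In the NO case every labeling satisfies at most an $\eta$ fraction.
\end{fact}

\begin{fact}[Maximum coverage; \cite{Feige}, as stated in {\cite[Section 2]{KPV}}]\label{fact:cover}
For every $\eta>0$ there is a polynomial-time reduction that outputs a universe $W$ and $\kappa$ classes of subsets of $W$. Every class has $a$ sets and every set has size $\nu$, where $a$ and $\nu$ are constants. In the YES case, some choice of one set per class partitions $W$. In the NO case, any $t\le2\kappa$ sets cover at most a $1-(1-1/\kappa)^t+\eta$ fraction of $W$.
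\end{fact}

\subsection{Blocking Systems}

\begin{definition}
A \emph{blocking system} consists of a set $G$ of \emph{groups}, positive integers $K$ and $D$, a set $X$ with $|X|=KD|G|$, and a set $A_j\subseteq X$ of size at most $D$ for each $j\in G\times[K]$. For $T\subseteq G\times[K]$, write $T_g=\{k:(g,k)\in T\}$ and $A(T)=\bigcup_{j\in T}A_j$. We call $T$ a \emph{transversal} if $|T_g|=1$ for all $g$. For $j\in T$, the elements of $A_j\setminus A(T\setminus\{j\})$ are \emph{owned} by $j$, and $\own_T(j)\in[0,1]$ is their number divided by $D$. Finally, put
\[
\Phi(T)=\sum_{g\in G}\min\Big(1,\ \sum_{k\in T_g}\big(1-\own_T(g,k)\big)\Big).
\]
\end{definition}

In the market, $T$ will be the set of cheap datasets, and $\Phi(T)$ will measure how much the blockers leave for the regular buyers.

\begin{lemma}\label{lem:block}
For every $\eps>0$ there are a constant $K\ge2$ and a polynomial-time reduction that outputs a blocking system with the following properties.
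\begin{itemize}
\item YES: some transversal $T$ has $|A(T)|\le\eps D|G|$.
\item NO: every $T\subseteq G\times[K]$ has $\Phi(T)\le\eps(|G|+|T|)$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $d=1/\eps$ is an integer. Set
\[
M=\frac{3}{\eps^2},\qquad r=\frac{6M^2}{\eps},\qquad \beta=\frac{\eps^2}{18M},\qquad L=\frac{2d}{\eps\beta},\qquad \eta=\frac{\beta}{2d^2L^2},
\]
and apply Fact~\ref{fact:lc}. Let $G=U^r$ and $K=|\Sigma|^r$, and identify $[K]$ with the set $\Sigma^r$ of \emph{labels}.

A \emph{star} consists of a coordinate $t\in[r]$, a vertex of $U$ for each of the other $r-1$ coordinates, a vertex $v\in V$, and a sequence $u_1,\dots,u_d$ of neighbors of $v$, with repetition allowed. The star has $d$ \emph{seats}. Seat $h$ is occupied by the group obtained by placing $u_h$ in coordinate $t$. At this seat, a label $k\in\Sigma^r$ \emph{shows} the word obtained from $k$ by applying $\pi_{u_h,v}$ to coordinate $t$. By biregularity, all groups occupy the same number $D$ of seats, with $D/r$ of them for each value of $t$. So there are $D|G|/d$ stars.

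Let $X$ consist of all pairs $(S,w)$ of a star and a word in $\Sigma^r$, padded with dummy elements to size $KD|G|$. Put $(S,w)$ in $A_{g,k}$ if $g$ occupies a seat of $S$ at which $k$ shows $w$. Then $|A_{g,k}|\le D$, and the system has polynomial size.

In the YES case, apply a satisfying labeling to each coordinate of each group. This gives a transversal for which all seats of a star show the same word. Its union has one element per star, that is, $\eps D|G|$ elements.

Consider the NO case. Since $\Phi(T)\le|G|$, we may assume $|T|\le|G|/\eps$. Call a star \emph{bad} if two of its seats can show the same word, each using a label from the list $T_g$ of its occupant.

\emph{At most a $\beta$ fraction of the stars are bad.} In a uniformly random star, the occupant of each seat is uniform in $G$. By Markov's inequality, some occupant has $|T_g|>L$ with probability at most $d/(\eps L)=\beta/2$.

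Now fix seat numbers $h\ne h'$. For any choice of one label per group, these seats show the same word in at most an $\eta$ fraction of the stars. To see this, fix $t$ and the other $r-1$ coordinates. The $t$-th coordinates of the chosen labels then define a labeling $\sigma$ of $U$, and agreement requires $\pi_{u_h,v}(\sigma(u_h))=\pi_{u_{h'},v}(\sigma(u_{h'}))$. The probability of this event equals the expected fraction of satisfied edges when each $v$ is labeled by projecting from a random neighbor. So it is at most $\eta$.

Choose the labels independently and uniformly from the lists, and arbitrarily for empty lists. Suppose that a star is bad through seats $h,h'$ and that its occupants' lists have size at most $L$. Then these seats agree with probability at least $1/L^2$. (If they have the same occupant, then $u_h=u_{h'}$ and they always agree.) So such stars form at most an $L^2\eta$ fraction. Summing over $h,h'$ gives at most $d^2L^2\eta=\beta/2$, which proves the claim.

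\emph{Most sets own almost $D$ elements.} Let $\beta_g$ be the fraction of $g$'s seats that lie in bad stars. The average of $\beta_g$ over $G$ is at most $\beta$. Fix $k\in T_g$. Discard the seats of $g$ in bad stars, and those at which another label $k'\in T_g$ shows the same word as $k$. The latter requires that $k$ and $k'$ differ only in coordinate $t$, so each $k'$ accounts for at most $D/r$ seats. The remaining seats lie in distinct stars, since a star in which $g$ sits twice is bad. Each of them gives an element owned by $(g,k)$. Hence
\[
1-\own_T(g,k)\ \le\ \beta_g+|T_g|/r .
\]
By Markov's inequality, at most an $\eps/3$ fraction of the groups have $|T_g|>M$, and at most an $\eps/3$ fraction have $\beta_g>\eps/(6M)$. These groups contribute at most $1$ each to $\Phi(T)$. Every other group contributes at most $M\big(\eps/(6M)+M/r\big)=\eps/3$. Thus $\Phi(T)\le\eps|G|$.
\end{proof}

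\subsection{Coverage Modules}

We next build small markets without caps in which the seller, in the NO case, collects only about a $1-1/e$ fraction of the money. We also need a bound on how this revenue falls when datasets are withdrawn.

\begin{lemma}\label{lem:module}
For every $\zeta>0$ and integer $\mu\ge1$, there is a polynomial-time reduction that outputs a \emph{$\mu$-fold module}. It consists of $N$ \emph{types} of datasets, where $N$ does not depend on $\mu$, and a set of buyers with total budget $\mu N$. Each buyer values each type either at $0$ or at her budget, and all budgets exceed a positive constant. Moreover:
\begin{itemize}
\item YES: given $\mu$ datasets of each type, one can price each of them at some buyer's budget so that every buyer $i$ has a dataset $j$ with $p_j=\tau_{i,j}=b_i$.
\item NO: for any $t$ datasets of these types, repetitions allowed, and any prices,
\[
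\sum_i\min\Big(b_i,\sum_jp_j\one(\tau_{i,j}\ge p_j)\Big)\ \le\ \Big(1-\frac2e+\zeta\Big)\mu N+\Big(\frac1e+\zeta\Big)t .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:cover} with $\eta=\zeta/2$, and name the sets $S_{h,y}$ for $h\in[\kappa]$ and $y\in\mathbb{Z}_a$. We may assume that $|W|=\kappa\nu$ and that $\kappa$ is large, since otherwise the instance is easy to decide. In the NO case, any $t$ sets then cover at most
\begin{equation}\label{eq:tangent}
(1-2/e+\zeta)\kappa\nu+t\nu/e
\end{equation}
elements. For $t\le2\kappa$, this follows from $(1-1/\kappa)^t\ge e^{-t/\kappa}-\zeta/2$ and the tangent bound $1-e^{-z}\le1-2/e+z/e$. For $t>2\kappa$, the expression exceeds $|W|$.

Let $R=1+\lceil1/\zeta\rceil$. For each \emph{level} $\ell\in\{0,\dots,\mu a-1\}$ and each $w\in W$, create $R^\ell$ buyers with budget $R^{-\ell}/\nu$. The types are the $N=\kappa a$ pairs $(h,y)$. A level-$\ell$ buyer of $w$ values type $(h,y)$ at her budget if $w\in S_{h,y+\ell}$, and at $0$ otherwise. The total budget is $\mu a|W|/\nu=\mu N$. The number of levels is constant, so there are polynomially many buyers.

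In the YES case, let the sets $S_{h,y_h}$ partition $W$. For each type $(h,y)$, exactly $\mu$ levels satisfy $y+\ell\equiv y_h\pmod a$. Price one dataset of this type at the budget of each such level. At every level, the datasets priced for that level correspond to the sets of the partition, as required.

In the NO case, ignore datasets priced above all budgets. Assign each other dataset to the largest level $\ell$ whose budget is at least its price. It earns nothing from larger levels. From smaller levels it earns at most
\[
\sum_{\ell'<\ell}\nu R^{\ell'}\cdot R^{-\ell}/\nu\ \le\ 1/(R-1)\ \le\ \zeta .
\]
Suppose $t_\ell$ datasets are assigned to level $\ell$. From that level they earn at most $1/\nu$ per element covered by the corresponding sets. By~\eqref{eq:tangent}, this is at most $(1-2/e+\zeta)\kappa+t_\ell/e$. Summing over the $\mu a$ levels gives the bound.
\end{proof}

\subsection{Caps Are Harder than Both Extremes}

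\begin{proof}[Proof of Theorem~\ref{thm:middle}]
Apply Lemma~\ref{lem:block} with $\eps=1/50$, which fixes $K$. Apply Lemma~\ref{lem:module} to the same formula with $\zeta=1/(300K)$, once for $\mu=1$ and once for $\mu=K-1$. Replace the blocking system by $N$ disjoint copies of itself. This preserves $K$, $D$ and both properties in Lemma~\ref{lem:block}. Let $\Gamma=|G|$. Split $G$ into $\Gamma/N$ \emph{blocks} of $N$ groups, and give the groups of each block distinct types.

Let $\Delta$ be the larger number of buyers in the two modules, and let $H=N/\eps$. Choose a polynomially bounded integer $C\ge\Delta H/\zeta$ such that $H/C$ is below every budget of the $(K-1)$-fold module. \emph{Every dataset has cap $C$.} There is a \emph{main dataset} for each $j\in G\times[K]$, and there are three kinds of buyers. All unspecified values are zero.
\begin{itemize}
\item \emph{Regular buyers.} Each group $g$ has $C$ buyers with budget $1/C$. They value each dataset $(g,k)$ at $1/C$.
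\item \emph{Premium buyers.} Each block has its own $(K-1)$-fold module, with values and budgets multiplied by $5/4$. For $g$ in the block, these buyers regard each dataset $(g,k)$ as having the type of $g$.
\item \emph{Blockers.} Each $w\in X$ has $C$ copies of the $1$-fold module, with values and budgets multiplied by $1/(CDN)$. Each copy has its own $N$ \emph{side datasets}, one of each type. In addition, all buyers in these copies value main dataset $j$ at $H/C$ whenever $w\in A_j$.
\end{itemize}
The blockers of one element have total budget $1/D$, and each has budget at most $1/C$. All blockers together have budget $|X|/D=K\Gamma$. So the premium buyers and the blockers have total budget $Z\Gamma$, where $Z=\frac54(K-1)+K$ is a constant.

\medskip\noindent\emph{The YES case.}
Let $T$ be the transversal from Lemma~\ref{lem:block}, and give its datasets reserve $1/C$. In each block, $K-1$ main datasets of each type remain. For these and for the side datasets, use as reserves the prices from Lemma~\ref{lem:module}, scaled like their modules. Consider the shadow flow.

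A main dataset outside $T$ has reserve above $H/C$, so it has edges only to premium buyers. Hence every dataset outside $T$ has at most $\Delta<C$ edges, and so $\rho_j<Cq_j$. Each premium buyer and each blocker has an edge to such a dataset with $q_j=b_i$. By~\eqref{eq:maximal}, they all spend their budgets, which gives $Z\Gamma$.

Each $j\in T$ has $\rho_j=1$. Otherwise, by~\eqref{eq:maximal}, each of the $C$ regular buyers of its group would send $1/C$ along her only edge, which leads to $j$, a contradiction. Of the total $\Gamma$ that $T$ receives, premium buyers supply at most $\Gamma\Delta/C\le\eps\Gamma$, and blockers supply at most $|A(T)|/D\le\eps\Gamma$. The rest comes from regular buyers. By Lemma~\ref{lem:real},
\begin{equation}\label{eq:yes}
\REV\ \ge\ (Z+1-2\eps)\Gamma\ =\ (Z+0.96)\Gamma .
\end{equation}

\noindent\emph{The NO case.}
Take any feasible outcome, and let $T$ be the set of main datasets with price at most $H/C$. Regular buyers and blockers buy no main dataset outside $T$. We bound the payments of each kind of buyer.

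The premium buyers pay at most $\Delta H/C\le\zeta$ for each dataset in $T$. For the other $K\Gamma-|T|$ main datasets, we sum the bound of Lemma~\ref{lem:module} over the blocks. The premium buyers therefore pay at most
\begin{align}
&\zeta K\Gamma+\frac54\Big[\Big(1-\frac2e+\zeta\Big)(K-1)\Gamma+\Big(\frac1e+\zeta\Big)(K\Gamma-|T|)\Big]\notag\\
&\qquad\le\ \Big(1-\frac1e\Big)\frac54(K-1)\Gamma+\frac{5}{4e}\big(\Gamma-|T|\big)+3.5\,\zeta K\Gamma .\label{eq:premium}
\end{align}

The blockers of an element outside $A(T)$ pay only for side datasets. By Lemma~\ref{lem:module} with $\mu=1$ and $t=N$, they pay at most $(1-1/e+2\zeta)/D$. The blockers of an element of $A(T)$ pay at most $1/D$, and $|A(T)|\le D|T|$. So all blockers pay at most
\begin{equation}\label{eq:blockers}
\Big(1-\frac1e+2\zeta\Big)K\Gamma+\frac{|T|}{e}.
\end{equation}

Suppose that regular buyers pay a positive amount for dataset $j$. Then $0<p_j\le1/C$, so $j\in T$. Let $i$ be a blocker of an element owned by $j$. We claim that
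\[
x_{i,j}\ \ge\ (1-\eps)Cb_i .
\]
If $x_{i,j}=1$, this follows from $b_i\le1/C$. Otherwise, since $\tau_{i,j}\ge Hp_j$, Lemma~\ref{lem:demand} shows that $i$ spends her whole budget on datasets with bang-per-buck at least $H$. The only main dataset in $T$ that she values is $j$. Each of her $N$ side datasets takes at most $b_i/H$ of her money, for a total of at most $\eps b_i$. So $p_jx_{i,j}\ge(1-\eps)b_i$, which proves the claim.

The blockers of the elements owned by $j$ have total budget $\own_T(j)$. They therefore use at least $(1-\eps)C\own_T(j)$ of the cap $C$. The remainder sells at price at most $1/C$, so regular buyers pay at most $1-\own_T(j)+\eps$ for $j$. The regular buyers of one group have total budget $1$. Hence all regular buyers pay at most
\begin{equation}\label{eq:regular}
\Phi(T)+\eps|T|\ \le\ \eps\Gamma+2\eps|T| .
\end{equation}

Add~\eqref{eq:premium}, \eqref{eq:blockers} and~\eqref{eq:regular}. The coefficient of $|T|$ is $2\eps-1/(4e)<0$, so
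\begin{equation}\label{eq:no}
\REV\ \le\ \Big(1-\frac1e\Big)Z\Gamma+\Big(\frac5{4e}+\eps+5.5\,\zeta K\Big)\Gamma\ <\ \Big(\Big(1-\frac1e\Big)Z+0.5\Big)\Gamma .
\end{equation}
Since $0.96\,(1-1/e)>0.6>0.5$, the ratio of the bounds in~\eqref{eq:yes} and~\eqref{eq:no} is a constant strictly greater than $e/(e-1)$.
\end{proof}

\subsection{The Factor Two Is Optimal with Editions}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $H\ge2$ be an integer and $\gamma=1/H$. Apply Lemma~\ref{lem:block} with parameter $\gamma^3/2$. Call $T$ a \emph{large selection} if $|T_g|\le1$ for all $g$ and $|T|\ge\gamma|G|$. In the YES case, some transversal covers at most a $\gamma^3/(2K)$ fraction of $X$. In the NO case, every large selection satisfies
\[
|A(T)|\ \ge\ D\big(|T|-\Phi(T)\big)\ \ge\ (\gamma-\gamma^3)D|G|,
\]
so it covers at least a $\gamma/(2K)$ fraction of $X$.

To amplify this gap, let $t=2K/\gamma^2$. Replace $X$ by $X^t$, and replace each $A_j$ by the set of tuples with at least one coordinate in $A_j$. In the YES case, the transversal now covers at most a $t\gamma^3/(2K)=\gamma$ fraction. In the NO case, every large selection covers at least a $1-e^{-1/\gamma}\ge1-\gamma$ fraction. Both statements remain true if every group, or every element, is replaced by the same number of identical copies. So we may assume that there are $\Gamma$ groups and $\Gamma$ elements.

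In the market, all budgets and caps are $1$. Each group $g$ has one \emph{main dataset}, with editions $(g,k)$ for $k\in[K]$, and one \emph{regular buyer}, who values each of these editions at $1$. Each element $w$ has one \emph{side dataset} and one \emph{blocker}. The blocker values her side dataset at $1$, and values edition $(g,k)$ at $H$ whenever $w\in A_{g,k}$. All other values are zero.

In the YES case, publish the editions of the transversal and set all reserves to $1$. Each regular buyer has a single edge, as does each blocker whose element is not covered. These edges lead to at least $(2-\gamma)\Gamma$ distinct datasets, and by~\eqref{eq:maximal} each of them has $\rho_j=1$. By Lemma~\ref{lem:real}, $\REV\ge(2-\gamma)\Gamma$.

In the NO case, take any choice of editions and any feasible outcome. The blockers pay at most $\Gamma$. Let $T$ be the set of published editions for which the regular buyer pays a positive amount. If $|T|<\gamma\Gamma$, the regular buyers pay at most $\gamma\Gamma$.

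Otherwise $T$ is a large selection, so it covers at least $(1-\gamma)\Gamma$ elements. Let $i$ be the blocker of an element of $A_j$, where $j\in T$. Then $0<p_j\le1$. Also $x_{i,j}<1$, because the regular buyer uses part of the cap. By Lemma~\ref{lem:demand}, blocker $i$ spends her whole budget on datasets with bang-per-buck at least $H$. At most $\gamma$ goes to her side dataset, and the rest goes to main datasets of price at most $1$. So she takes at least $1-\gamma$ units of main datasets. Their caps sum to $\Gamma$, which leaves at most $\Gamma-(1-\gamma)^2\Gamma\le2\gamma\Gamma$ units for the regular buyers, who pay at most $1$ per unit.

Thus $\REV\le(1+2\gamma)\Gamma$ in the NO case. The gap $(2-\gamma)/(1+2\gamma)$ exceeds $2-\eps$ once $H$ is a sufficiently large constant.
\end{proof}

\begin{thebibliography}{CGSS26b}

\bibitem[AFMZ04]{AFMZ}
G.~Aggarwal, T.~Feder, R.~Motwani, and A.~Zhu.
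Algorithms for multi-product pricing. In \emph{ICALP}, 2004.

\bibitem[ALM+98]{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[BCH+20]{Babaioff}
M.~Babaioff, R.~Cole, J.~Hartline, N.~Immorlica, and B.~Lucier.
Non-quasi-linear agents in quasi-linear mechanisms. arXiv:2012.02893, 2020.

\bibitem[BFMZ16]{Branzei}
S.~Br\^anzei, A.~Filos-Ratsikas, P.~B. Miltersen, and Y.~Zeng.
Walrasian pricing in multi-unit auctions. arXiv:1602.08719, 2016.

\bibitem[BGHM16]{BGHM}
X.~Bei, J.~Garg, M.~Hoefer, and K.~Mehlhorn.
Computing equilibria in markets with budget-additive utilities. arXiv:1603.07210, 2016.

\bibitem[BK07]{BK}
P.~Briest and P.~Krysta.
Buying cheap is expensive: Hardness of non-parametric multi-product pricing. In \emph{SODA}, 2007.

\bibitem[CDG+17]{Cole}
R.~Cole, N.~R. Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V. Vazirani, and S.~Yazdanbod.
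Convex program duality, Fisher markets, and Nash social welfare. In \emph{EC}, 2017.

\bibitem[CGHS26]{RARE}
B.~R. Chaudhury, J.~Garg, X.~Huang, and E.~Sharma.
RARE: Response-aware rational equilibrium in budget-constrained pricing games. arXiv:2610.38897, 2026.

\bibitem[CGSS26a]{CGSS}
B.~R. Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

\bibitem[CGSS26b]{Olig}
B.~R. Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018, 2026.

\bibitem[CGSS26c]{Nonlin}
B.~R. Chaudhury, J.~Garg, E.~Sharma, and J.~Song.
Non-linear pricing restores tractability for a data seller. arXiv:2609.36589, 2026.

\bibitem[CLZ16]{CLZ}
R.~Colini-Baldeschi, S.~Leonardi, and Q.~Zhang.
Revenue maximizing envy-free pricing in matching markets with budgets. arXiv:1610.09221, 2016.

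\bibitem[EK72]{EK}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM}, 19(2), 1972.

\bibitem[Fei98]{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[FGL25]{FGL}
S.~Finster, P.~W. Goldberg, and E.~Lock.
Competitive and revenue-optimal pricing with budgets. \emph{Theoretical Economics}, 20:1135--1153, 2025.

\bibitem[FS13]{FS}
C.~G. Fernandes and R.~C.~S. Schouery.
Approximation algorithms for the max-buying problem with limited supply. arXiv:1309.7955, 2013.

\bibitem[GHK+05]{Guru}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem[GP81]{GP}
D.~Gale and T.~Politof.
Substitutes and complements in network flow problems. \emph{Discrete Applied Mathematics}, 3, 1981.

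\bibitem[Kho02]{Khot}
S.~Khot.
Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{FOCS}, 2002.

\bibitem[KPV13]{KPV}
M.~Kapralov, I.~Post, and J.~Vondr\'ak.
Online submodular welfare maximization: Greedy is optimal. In \emph{SODA}, 2013. arXiv:1204.1025.

\bibitem[Raz98]{Raz}
R.~Raz.
A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[Shm09]{Shmyrev}
V.~I. Shmyrev.
An algorithm for finding equilibrium in the linear exchange model with fixed budgets. \emph{J. Appl. Indust. Math.}, 3(4), 2009.

\bibitem[Vet02]{Vetta}
A.~Vetta.
Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.

\end{thebibliography}
\end{document}
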